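# Worst-Case Optimal Span Methods for Convex Classes of Linear Systems with Inexact Inner Solves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Chebyshev method is optimal when a symmetric definite problem is described by a spectral interval and the inner systems are solved exactly. We find its counterpart for every bounded convex class of splittings in which the field of values of the system matrix avoids the origin. Such a class may involve any number of noncommuting matrices, related for example by linear matrix inequalities. The inner matrices are Hermitian positive definite, each solve meets a prescribed relative tolerance in the norm of its matrix, and only solves are counted.

We show that the least worst-case error of any $k$-step span method is the value of a convex program in matrices of order $k+1$. Methods with preassigned coefficients and one solve per step come arbitrarily close to this value, so neither inner products nor block solves improve the worst case. For one inner matrix and a constant tolerance, we give a formula for the optimal convergence factor which involves only the scalar problems in the class. When the matrices of the splitting are Hermitian or skew-Hermitian, a stationary short recurrence attains this factor. We also determine the least total inner work, asymptotically, in two cost models.

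## 1. INTRODUCTION

Each step of a preconditioned iteration calls for the solution of an inner system. Suppose that these systems are solved exactly, that the problem is symmetric and definite, and that only an interval containing the preconditioned spectrum is known. Then the best method is the Chebyshev method. It needs no inner products, and the conjugate gradient method cannot improve on its worst case; see Golub and Varga (1961) and Nemirovsky (1992). Many splittings used in practice are not covered by this result. They involve several matrices which do not commute, and their inner systems are solved approximately, often by another iteration.

Golub and Overton (1987) bounded the error of the Chebyshev and second-order Richardson methods with inexact solves. Their work raises two questions. Does a method with preassigned coefficients give anything away to a method of conjugate gradient type? And how little inner work is enough? We answer both in the worst-case sense, for all splittings described by convex assumptions of the kind defined in Section 2.

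Particular inner-outer methods have been analysed by Giladi, Golub and Keller (1998), Golub and Ye (1999), Notay (2000), and Güttel and Nyman (2026). For one matrix with a given field of values and exact solves, the optimal factor is classical; see Eiermann (1993) and Beckermann (2005). In optimization, the search for the best coefficients is generally posed as a nonconvex problem (Das Gupta, Van Parys and Ryu (2024)). Convex and function-theoretic design procedures for stationary methods are given by Scherer and Ebenbauer (2021) and by Wu, Chen, Jovanović and Georgiou (2024). Vasin and Gasnikov (2026) prove lower bounds when gradients carry relative errors. Our setting differs from theirs because products are exact, so that the residual of each inner solve is known.

The closest earlier idea is due to Drori and Taylor (2020). They convert the multipliers in the analysis of a subspace search method into a fixed-step method with the same guarantee, and we use a form of this conversion in Section 3. By itself it says nothing about competing methods. Our main point is that, for a convex class, the program can be chosen so that its primal solution is a hard problem for every span method at once. These hard problems are Hessenberg versions of the familiar tridiagonal examples of complexity theory. The analytic discs of Section 4 are those in Lempert's formula for the extremal function of a convex set; see Lárusson and Sigurdsson (2005) and, for inscribed ellipses, Burns, Levenberg and Ma'u (2005). We do not need the results of that theory.

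Section 2 defines the problems and the methods. In Section 3 we determine the least worst-case error after $k$ steps, for any prescribed sequence of inner matrices and tolerances, and show that preassigned coefficients approach it. In Section 4 we take one inner matrix and a constant tolerance $\delta$. The optimal factor is then $(\rho_0+\delta)/(1+\rho_0\delta)$, where $\rho_0$ depends only on the scalar problems in the class. Section 5 gives a stationary method with this factor for Hermitian classes. Section 6 treats total work, and Section 7 gives examples, among them the convection-diffusion splitting of Golub and Overton.

Our lower bounds concern span methods. These include the flexible conjugate gradient and GMRES methods and their block versions, but not methods which introduce vectors unrelated to the right-hand side.

We write $\|v\|_M^2=v^*Mv$, and $X\preceq Y$ when $Y-X$ is positive semidefinite. We also put

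$$x\oplus y=\frac{x+y}{1+xy},\qquad \Gamma(x)=\frac{1+x}{1-x},\qquad \varphi_\alpha(\zeta)=\frac{\zeta-\alpha}{1-\bar\alpha\zeta}.$$

For $x,y\in[0,1)$ we have $\Gamma(x\oplus y)=\Gamma(x)\Gamma(y)$. If $|\varphi_\alpha(\zeta)|\le x$ and $|\alpha|\le y$, then $|\zeta|\le x\oplus y$.

## 2. CONVEX CLASSES AND INEXACT SPAN METHODS

We consider the complex system

$$Ax=b,\tag{2.1}$$

with starting vector zero. Let $F=(A_1,\dots,A_m)$ list the matrices by which we are able to multiply. The system matrix $A$, the matrix $M$ defining the error norm, and the inner matrices $P_1,P_2,\dots$ are fixed linear combinations of the $A_j$. For $a\in\mathbb C^m$, the same combinations of the numbers $a_j$ are denoted by $A(a)$, $M(a)$ and $P_t(a)$.

A *convex class* $\mathcal K$ consists, for each $n$, of a closed convex cone $\mathcal K_n$ of $m$-tuples of $n\times n$ matrices, such that

$$F\in\mathcal K_n,\quad Z\in\mathbb C^{n\times n'}\quad\Longrightarrow\quad Z^*FZ=(Z^*A_jZ)_j\in\mathcal K_{n'}.\tag{2.2}$$

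These are the matrix convex cones of operator theory. Every linear matrix inequality

$$\sum_j\left(D_j\otimes A_j+D_j^*\otimes A_j^*\right)\succeq0,\tag{2.3}$$

with given matrices $D_j$, defines such a class. This covers symmetry, skew-symmetry, spectral bounds $\ell M\preceq A\preceq uM$, bounds $-\sigma M\preceq iN\preceq\sigma M$ on a skew part, bounds on $\|M^{-1/2}NM^{-1/2}\|$, and any finite combination of these conditions.

Throughout the paper we make the following assumptions. The set

$$K=\{a\in\mathcal K_1: M(a)=1\}\tag{2.4}$$

is nonempty and compact, and $\mathcal K_1$ consists of its nonnegative multiples. On $K$ we have $A(a)\ne0$ and $P_t(a)>0$.

Since $v^*Fv\in\mathcal K_1$, the matrices $M$ and $P_t$ are Hermitian, semidefinite and spectrally equivalent. Also $|v^*A_jv|\le C\,v^*Mv$ for a constant $C$. Applying this bound to $v+su$, with $Mu=0$ and $s$ arbitrary, shows that $A_j$ and $A_j^*$ vanish on $\ker M$.

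An *instance* is a tuple $F\in\mathcal K_n$ with $M$ definite, together with a solution $x\ne0$ and $b=Ax$. At step $t$ the inner solver receives a vector $r$ and returns some $z$ with

$$\|P_tz-r\|_{P_t^{-1}}\le\delta_t\|r\|_{P_t^{-1}},\qquad 0\le\delta_t<1.\tag{2.5}$$

The result may depend nonlinearly on $r$ and on the past. Golub and Overton use the Euclidean norm here; their test with tolerance $\delta_t/\sqrt{\operatorname{cond}P_t}$ implies (2.5). Expanding the squares shows that (2.5) is equivalent to

$$\|P_tz-(1-\delta_t^2)r\|_{P_t^{-1}}\le\delta_t\|z\|_{P_t}.\tag{2.6}$$

A *span method* may submit any finite number of right-hand sides at each step. Each is a linear combination of $b$ and of products $A_jz$, where the vectors $z$ are results of earlier steps. After $k$ steps the method returns a linear combination $x_k$ of all the results. Its coefficients may depend on the instance in any way at all. The space available to such a method can grow exponentially with $k$.

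A *fixed method* makes one solve per step, with right-hand side $r_t$ and result $z_t$, where

$$r_t=c_tb+\sum_{j=1}^m\sum_{s<t}c_{jts}A_jz_s,\qquad x_k=\sum_{t=1}^kd_tz_t,\tag{2.7}$$

and the coefficients do not depend on the instance. It computes no inner products in the outer iteration.

The *worst-case error* of a method is the supremum of $\|x-x_k\|_M/\|x\|_M$ over instances of all orders and over all results allowed by (2.5).

## 3. THE LEAST ERROR AFTER A GIVEN NUMBER OF STEPS

Fix $k\ge1$, and let $P_t$ and $\delta_t$ be prescribed for $t\le k$. In $\mathbb C^{k+1}$ put

$$\mathbf 1=e_1+\dots+e_{k+1},\qquad S_t=\operatorname{span}(e_1,\dots,e_t),\qquad T_t=\operatorname{span}(e_{t+1},\dots,e_{k+1}).$$

We call $F\in\mathcal K_{k+1}$ a *chain* if

$$\text{every }A_j\text{ is upper Hessenberg},\qquad A\mathbf 1\in S_1,\tag{3.1}$$

and, for $t=1,\dots,k$,

$$\delta_t\left(\|p\|_{P_t}^2+\|w\|_{P_t}^2\right)+2\operatorname{Re}w^*P_tp\ge0\qquad(p\in S_t,\ w\in T_t).\tag{3.2}$$

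Condition (3.2) says that $P_t$ remains semidefinite when its diagonal blocks of orders $t$ and $k+1-t$ are multiplied by $\delta_t$. It is equivalent to $|w^*P_tp|\le\delta_t\|p\|_{P_t}\|w\|_{P_t}$, and it implies

$$\|p+w\|_{P_t}^2\ge(1-\delta_t^2)\max\left(\|p\|_{P_t}^2,\|w\|_{P_t}^2\right).\tag{3.3}$$

Define $E_k\ge 0$ by

$$E_k^2=\max\left\{\eta:\ F\text{ is a chain},\ \ \mathbf 1^*M\mathbf 1\le1,\ \ M\succeq\eta\,e_{k+1}e_{k+1}^*\right\}.\tag{3.4}$$

For a given chain, the largest $\eta$ is the minimum of $\|y\|_M^2$ over $y\in\mathbf 1+S_k$. By (3.3), every partial sum $e_1+\dots+e_t$ has $M$-norm at most a constant times $\|\mathbf 1\|_M$. Thus all chains satisfy

$$\operatorname{tr}M\le C'\,\|\mathbf 1\|_M^2,\tag{3.5}$$

and the maximum in (3.4) exists. For a class of the form (2.3), problem (3.4) is a semidefinite program of size polynomial in $k$.

**LEMMA 1** *There are an instance of order at most $k+1$ and inner solvers satisfying (2.5) for which every $k$-step span method has $\|x-x_k\|_M\ge E_k\|x\|_M$.*

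*Proof* We may assume $E_k>0$. Take a maximizer in (3.4) and let $x=\mathbf 1$. The matrices define forms on $\mathbb C^{k+1}/\ker M$, and by (2.2) these forms constitute an instance. We keep the names $S_t$ and $T_t$ for the images of these subspaces. They are complementary by (3.3).

We arrange that all results of step $t$ lie in $S_t$. If this holds for the earlier steps, then (3.1) shows that each right-hand side $r$ of step $t$ satisfies $w^*r=0$ for $w\in T_t$. Work in the inner product of $P_t$, and write $v=P_t^{-1}r=p+w$ with $p\in S_t$ and $w\in T_t$. Since $v$ is orthogonal to $T_t$, we have $\langle p,v\rangle=\|v\|^2$. Let the solver return $z=(1-\delta_t^2)p$. By (3.3),

$$\|z-v\|^2=(1-\delta_t^2)^2\|p\|^2-2(1-\delta_t^2)\|v\|^2+\|v\|^2\le\delta_t^2\|v\|^2,$$

which is (2.5). Hence $x_k\in S_k$, and the bound follows. □

For the opposite inequality we use real linear functionals on $m$-tuples of order $k+1$. Let $\mathcal L$ be the space of functionals

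$$\Lambda(F)=2\operatorname{Re}\sum_{l=2}^{k+1}e_l^*\Big(\beta_lA\mathbf 1+\sum_j\sum_{s\le l-2}\beta_{jls}A_je_s\Big),\tag{3.6}$$

with arbitrary complex coefficients. These are the combinations of the constraints (3.1). Fix $\gamma>E_k$, and consider

$$\Phi(F)=\|y\|_M^2-\gamma^2\|\mathbf 1\|_M^2+\sum_{t=1}^k\Big[\delta_t\big(\|p_t\|_{P_t}^2+\|w_t\|_{P_t}^2\big)+2\operatorname{Re}w_t^*P_tp_t\Big]+\Lambda(F),\tag{3.7}$$

where $y\in\mathbf 1+S_k$, $p_t\in S_t$, $w_t\in T_t$ and $\Lambda\in\mathcal L$.

**LEMMA 2** *There is a functional (3.7) with $\Phi\le0$ on $\mathcal K_{k+1}$, and with $e_t^*p_t\ne0$ and $e_{t+1}^*w_t\ne0$ for every $t$.*

*Proof* The set $\mathcal B=\{F\in\mathcal K_{k+1}:\operatorname{tr}M=1\}$ is compact and convex, and it generates $\mathcal K_{k+1}$. At each $F\in\mathcal B$ some functional (3.7) is negative. If (3.1) fails, we take a suitable large $\Lambda$. If (3.2) fails, we take a large multiple of a violating pair. If $F$ is a chain, then $\|\mathbf 1\|_M>0$ by (3.5), and we take the minimizing $y$, with all other parameters zero.

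By compactness there are finitely many such functionals whose minimum is negative on $\mathcal B$. By the minimax theorem, some convex combination of them is negative on $\mathcal B$. We show that this combination is bounded below on $\mathcal B$ by a single functional (3.7).

The vectors $y$ may be replaced by their weighted mean, by convexity, and the terms from $\mathcal L$ may be added. Now fix $t$, and absorb the square roots of the weights into the pairs $(p^i,w^i)$ which occur at step $t$. Put

$$\alpha_i=e_t^*p^i,\qquad \beta_i=e_{t+1}^*w^i,\qquad \sigma=\sum_i\bar\beta_i\alpha_i .$$

Modulo $\mathcal L$, the cross terms add up to $2\operatorname{Re}\,\sigma(P_t)_{t+1,t}$. If $\sigma=0$, take $p_t=w_t=0$. Otherwise take

$$p_t=\frac{\sigma}{\|\alpha\|^2\|\beta\|}\sum_i\bar\alpha_ip^i,\qquad w_t=\frac1{\|\beta\|}\sum_i\bar\beta_iw^i .$$

This pair has the same cross term modulo $\mathcal L$. The Cauchy–Schwarz inequality gives $\|p_t\|_{P_t}^2\le\sum_i\|p^i\|_{P_t}^2$ and $\|w_t\|_{P_t}^2\le\sum_i\|w^i\|_{P_t}^2$.

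We therefore have one functional (3.7) which is negative on $\mathcal B$. It stays negative after a small perturbation which makes the leading coordinates nonzero. □

We can now read off a method from $\Phi$. The vectors $p_1,\dots,p_t$ form a basis of $S_t$, and $w_t,\dots,w_k$ form a basis of $T_t$. In (3.6), express $e_l$ through the $w_t$ with $t\ge l-1$, and $e_s$ through $p_1,\dots,p_s$. This gives coefficients such that

$$\Lambda(F)=-2\operatorname{Re}\sum_{t=1}^k(1-\delta_t^2)\,w_t^*\Big(c_tA\mathbf 1+\sum_j\sum_{s<t}c_{jts}A_jp_s\Big),\qquad y=\mathbf 1-\sum_td_tp_t .$$

Run (2.7) with these coefficients on any instance $F$, with any results allowed by (2.5). Define $Z$ by $Z\mathbf 1=x$ and $Zp_t=z_t$, and put $v_t=Zw_t$. By (2.2) we have $\Phi(Z^*FZ)\le0$, that is,

$$\|x-x_k\|_M^2+\sum_t\Big[\delta_t\big(\|z_t\|_{P_t}^2+\|v_t\|_{P_t}^2\big)+2\operatorname{Re}v_t^*\big(P_tz_t-(1-\delta_t^2)r_t\big)\Big]\le\gamma^2\|x\|_M^2 .$$

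Every bracket is nonnegative by (2.6). Together with Lemma 1, this proves:

**THEOREM 1** *Let $\mathcal K$ be a convex class satisfying the assumptions of Section 2, and let the inner matrices and tolerances of $k$ steps be prescribed. Every span method has worst-case error at least the number $E_k$ in (3.4), and one instance of order at most $k+1$ shows this for all span methods. For every $\gamma>E_k$, some fixed method has worst-case error at most $\gamma$.* □

The theorem also holds in real arithmetic if $\mathcal K$ is invariant under complex conjugation and $A$, $M$ and the $P_t$ are real combinations of the $A_j$. Averaging a maximizer of (3.4) with its conjugate gives a real maximizer, and both lemmas can then be proved with real vectors.

## 4. THE OPTIMAL CONVERGENCE FACTOR

In this section and the next, $P_t=M$ and $\delta_t=\delta$ for all $t$. A function is called *regular* if it is holomorphic for $|\zeta|<1$ and continuous for $|\zeta|\le1$.

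A *disc* is a regular function $g$ with values in $\mathbb C^m$ such that

$$\bar\zeta g(\zeta)\in K\qquad(|\zeta|=1).\tag{4.1}$$

The set $A(K)$ is convex and omits zero, so $\bar\zeta A(g(\zeta))$ has winding number zero on the circle. Hence $A(g)$ has exactly one zero $\zeta_g$ in the unit disc. Define

$$\rho_0=\sup_g|\zeta_g|,\qquad \rho=\rho_0\oplus\delta.\tag{4.2}$$

We have $\rho_0<1$. Indeed, $A(K)$ lies in a set $|z-c|\le\theta|c|$ with $\theta<1$, and the maximum principle for $A(g)-c\zeta$ gives $|\zeta_g|\le\theta$. Let $a_-$ and $a_+$ be the least and greatest values of $|A(a)|$ on $K$.

**LEMMA 3** *Let $|\alpha|<1$ and $c>0$. Suppose that $g$ is regular and that*

$$\bar\zeta g(\zeta)\in\mathcal K_1,\qquad \bar\zeta M(g(\zeta))=c\,|1-\bar\alpha\zeta|^2\qquad(|\zeta|=1).\tag{4.3}$$

*Then $A(g)$ has exactly one zero $\zeta_0$ in the unit disc, $|\varphi_\alpha(\zeta_0)|\le\rho_0$, and*

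$$|A(g(\zeta))|\ge c\,a_-|1-\bar\alpha\zeta|^2\,|\varphi_{\zeta_0}(\zeta)|\qquad(|\zeta|\le1).\tag{4.4}$$

*Conversely, if $0\le\alpha<1$ and $h$ is a disc, then some regular $g$ satisfies (4.3) and has $\zeta_0=|\zeta_h|\oplus\alpha$.*

*Proof* On the circle, $\bar\zeta(1-\bar\alpha\zeta)^2\varphi_\alpha(\zeta)=|1-\bar\alpha\zeta|^2$. Therefore $g$ satisfies (4.3) exactly when

$$g(\zeta)=c\,(1-\bar\alpha\zeta)^2\,h(\varphi_\alpha(\zeta))$$

for a disc $h$, and then $\varphi_\alpha(\zeta_0)=\zeta_h$. The function $A(h\circ\varphi_\alpha)/\varphi_{\zeta_0}$ has no zeros and has modulus at least $a_-$ on the circle, which gives (4.4). For the converse, first replace $h(\zeta)$ by a suitable $e^{-i\theta}h(e^{i\theta}\zeta)$ to make $\zeta_h\ge0$. □

**LEMMA 4** *If a tridiagonal semidefinite matrix $M$ satisfies (3.2) with tolerance $\delta$ for every $t$, then*

$$\sum_t|M_{t+1,t}|\le\frac{\delta}{1+\delta^2}\operatorname{tr}M .$$

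*Proof* The case $\delta=0$ is immediate. After a unitary diagonal scaling we may assume $M_{t+1,t}\le0$. Set vectors and entries with indices out of range equal to zero. For every integer $t$ let

$$p_t=\sum_{s\le t}\delta^{t-s}e_s,\qquad w_t=\sum_{l>t}\delta^{l-t-1}e_l .$$

Then $2|M_{t+1,t}|\le\delta(\|p_t\|_M^2+\|w_t\|_M^2)$. With $\Sigma=\sum_t|M_{t+1,t}|$, summing geometric series gives

$$\sum_t\|p_t\|_M^2=\sum_t\|w_t\|_M^2=\frac{\operatorname{tr}M-2\delta\Sigma}{1-\delta^2}.$$

Thus $(1-\delta^2)\Sigma\le\delta(\operatorname{tr}M-2\delta\Sigma)$. □

To bound $E_k$ from above, we turn a chain into a disc. Suppose $E_k>0$, and take a maximizer $F$ of (3.4), so that $\|\mathbf 1\|_M=1$. For $\rho<\xi\le1$ define

$$g(\zeta)=\sum_{l,s}\xi^{2-l-s}\zeta^{1+s-l}F_{ls},$$

where $F_{ls}\in\mathbb C^m$ collects the $(l,s)$ entries. This is a polynomial because the matrices are Hessenberg. On the circle, $\bar\zeta g(\zeta)=v^*Fv\in\mathcal K_1$, where $v_s=\xi^{1-s}\zeta^s$.

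The matrix $M$ is Hermitian and Hessenberg, hence tridiagonal. Condition (3.2) survives diagonal scaling, so Lemma 4 applies to $(\xi^{2-l-s}M_{ls})$. It gives

$$\bar\zeta M(g)=m_0+2\operatorname{Re}(m_1\zeta),\qquad |m_1|\le\frac{\delta m_0}{1+\delta^2},\qquad m_0=\sum_s\xi^{2-2s}M_{ss}\ge\xi^{-2k}E_k^2 .$$

Consequently (4.3) holds with $|\alpha|\le\delta$ and $c=m_0/(1+|\alpha|^2)\ge m_0/2$. By Lemma 3 we have $|\zeta_0|\le\rho$, and so $|\varphi_{\zeta_0}(\xi)|\ge\xi-\rho$. On the other hand, (3.1) gives

$$A(g(\xi))=\xi\sum_l\xi^{2-2l}(A\mathbf 1)_l=\xi\,\mathbf 1^*A\mathbf 1,$$

which has modulus at most $\xi a_+$. From (4.4) we conclude that

$$E_k^2\le\frac{2a_+}{a_-(1-\delta)^2}\,\frac{\xi^{2k+1}}{\xi-\rho}.\tag{4.5}$$

If $\rho=0$, let $\xi\to0$ to get $E_k=0$. Otherwise take $\xi=\rho(1+1/(2k))$, for which the last fraction is at most $3ek\rho^{2k}$. Should this $\xi$ exceed one, we have instead $E_k\le1\le\sqrt e\,\rho^k$.

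To bound $E_k$ from below, we turn a disc $h$ into a chain. Let $g$ be given by the converse in Lemma 3, with $\alpha=\delta$ and $c=1$. Then $A(g)$ vanishes at $\xi=|\zeta_h|\oplus\delta$, which we may assume positive. On the circle put

$$u_s=(\xi\bar\zeta)^{s-1}\quad(s\le k),\qquad u_{k+1}=\frac{(\xi\bar\zeta)^k}{1-\xi\bar\zeta},\qquad F_{ls}=\int\bar u_lu_s\,\bar\zeta g,$$

where the integral is the mean over the circle. By (2.2), and because the cone is closed and convex, $F\in\mathcal K_{k+1}$.

For $l\ge s+2$ the integrand is a regular function vanishing at zero, so the matrices are Hessenberg. Since $\sum_su_s=\zeta/(\zeta-\xi)$, we also have

$$(A\mathbf 1)_l=\int\bar u_l\,\frac{A(g)}{\zeta-\xi}=0\qquad(l\ge2).$$

Vectors $p\in S_t$ and $w\in T_t$ correspond to functions $\bar\zeta^{\,t-1}f_1$ and $\bar\zeta^{\,t}\bar f_2$, with $f_1$ and $f_2$ regular. Hence

$$w^*Mp=\int f_1f_2\,(\zeta-\delta)(1-\delta\zeta)=-\delta f_1(0)f_2(0).$$

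Moreover $\|p\|_M^2=\int|(1-\delta\zeta)f_1|^2\ge|f_1(0)|^2$, and likewise $\|w\|_M\ge|f_2(0)|$. Thus $F$ is a chain. As $\|e_{k+1}\|_M=\xi^k\|\mathbf 1\|_M$, inequality (3.3) yields $E_k\ge\sqrt{1-\delta^2}\,\xi^k$ for every $k$.

Restarting a fixed method produces a span method, so Theorem 1 implies $E_{jk}\le E_k^j$. Taking $j$th roots and letting $j\to\infty$ gives $E_k\ge\xi^k$. We take the supremum over $h$ and obtain:

**THEOREM 2** *Let $\mathcal K$ satisfy the assumptions of Section 2, and let all solves be with $M$, to tolerance $\delta<1$. Then, for all $k\ge1$,*

$$\rho^k\le E_k\le\frac{5}{1-\delta}\sqrt{\frac{a_+k}{a_-}}\;\rho^k,\qquad \rho=\frac{\rho_0+\delta}{1+\rho_0\delta},$$

*where $\rho_0$ is defined by (4.1) and (4.2).* □

Two classes with the same scalar problems therefore have the same optimal factor, however far their matrices are from commuting. Inexactness has the same effect in every class: it multiplies $\Gamma(\rho_0)$ by $\Gamma(\delta)$.

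## 5. A STATIONARY METHOD FOR HERMITIAN CLASSES

The coefficients in Theorem 1 depend on $k$, and the recurrence (2.7) may be long. We now suppose that $K\subset\mathbb R^m$, so that every $A_j$ is Hermitian. A skew-Hermitian matrix $N$ is listed as $iN$. Since $A$ may be a complex combination, it need not be Hermitian.

If $\rho_0=0$, then $A$ is a fixed multiple of $M$, because a segment of $K$ on which $A$ varies gives a disc with $\zeta_g\neq0$. Iterative refinement then has factor $\rho=\delta$. We assume from now on that $\rho_0>0$.

**LEMMA 5** *There are at most $3m-2$ real linear forms $B_i$, nonnegative on $K$, distinct numbers $\varepsilon_i$ of modulus one, and $\lambda\ne0$ such that, on $K$,*

$$\sum_iB_i=M,\qquad \sum_i\frac{1+\rho_0\varepsilon_i}{1-\rho_0\varepsilon_i}\,B_i=\lambda A .\tag{5.1}$$

*Proof* Let $U$ be the real span of $K$, and write $\mu(\varepsilon)=(1+\rho_0\varepsilon)/(1-\rho_0\varepsilon)$. Consider the pairs $(B,\mu(\varepsilon)B)$, where $B\in U^*$ is nonnegative on $K$, $|\varepsilon|=1$, and the second component is taken modulo $\mathbb CA$. They lie in a real space of dimension at most $3m-2$.

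The convex cone which these pairs generate is closed. Indeed, the pairs with $\max_KB=1$ form a compact set, on which evaluation of $B$ at a relative interior point of $K$ is positive. If the cone contains $(M,0)$, Carathéodory's theorem gives (5.1), after terms with equal $\varepsilon_i$ are merged. We then have $\lambda\ne0$, since $\operatorname{Re}\mu>0$.

Suppose that the cone does not contain $(M,0)$. Separation gives $c\in U$ and $a\in U+iU$ with

$$A(a)=0,\qquad M(c)>0,\qquad \operatorname{Re}\big(\mu(\varepsilon)a\big)-c\in\mathcal K_1\quad(|\varepsilon|=1).$$

After subtracting a small multiple of a point of $K$ from $c$, we may assume that $M$ is positive at all these points of $\mathcal K_1$. Define

$$g(\zeta)=\tfrac12(\zeta+\rho_0)(1-\rho_0\zeta)\,a+\tfrac12(\zeta-\rho_0)(1+\rho_0\zeta)\,\bar a-(\zeta-\rho_0)(1-\rho_0\zeta)\,c .$$

For $\zeta=e^{i\theta}$ we have $\bar\zeta g=|1-\rho_0\zeta|^2\big(\operatorname{Re}(\mu(\bar\zeta)a)-c\big)$. Thus $\bar\zeta M(g)$ is a positive trigonometric polynomial of degree one, in which $\cos\theta$ has the coefficient $2\rho_0M(c)>0$. It follows that (4.3) holds with some $\alpha$ satisfying $\operatorname{Re}\alpha<0$. Since $A(g(\rho_0))=0$, Lemma 3 gives $|\varphi_\alpha(\rho_0)|\le\rho_0$. This contradicts

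$$|\rho_0-\alpha|^2-\rho_0^2|1-\bar\alpha\rho_0|^2=(1-\rho_0^4)|\alpha|^2-2\rho_0(1-\rho_0^2)\operatorname{Re}\alpha>0 .\qquad\square$$

We regard the $B_i$ as combinations of the $A_j$. The identities (5.1) then hold in every instance, because $v^*Fv\in\mathcal K_1$. Put

$$\Psi(w)=\sum_i\frac{1+\varepsilon_iw}{1-\varepsilon_iw}\,B_i,\qquad f(\omega)=\frac{(\rho-\delta)(1-\rho\delta)\,\omega}{(\rho-\omega)(1-\rho\omega)} .$$

Then $\Psi(0)=M$ and $\Psi(\rho_0)=\lambda A$, and $\Psi(w)$ has positive real part on $K$ for $|w|<1$. A similar use of the Cayley transform occurs in the scheme of Eyre and Milton (1999). Define

$$H(\zeta)=\frac{f(\omega)\Psi(w)-\delta M}{w},\qquad \omega=\rho\zeta,\quad w=\varphi_\delta(\omega).\tag{5.2}$$

Since $f(\delta)=\delta$, the singularity at $w=0$ is removable. The function $H$ is bounded at infinity, and $H(0)=M$. Its poles are simple, and they lie among $\zeta=1$, $\zeta=\rho^{-2}$ and the points where $w=\bar\varepsilon_i$. At $\zeta=1$ we have $w=\rho_0$, so the residue there is a nonzero multiple of $A$. Hence

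$$H(\zeta)=M+\frac{\beta\zeta}{1-\zeta}A+\sum_{i=1}^p\frac{\zeta}{1-\nu_i\zeta}\,C_i,\qquad \beta\ne0,\quad p\le3m-1,$$

where the $C_i$ are fixed combinations of the $A_j$. The method starts from $x_0=u_{i,0}=0$ and is

$$\begin{aligned}(1-\delta^2)\,r_t&=\beta(b-Ax_{t-1})-\sum_{i=1}^pC_iu_{i,t-1},\\ x_t&=x_{t-1}+z_t,\qquad u_{i,t}=\nu_iu_{i,t-1}+z_t,\end{aligned}\tag{5.3}$$

where $z_t$ solves $Mz=r_t$ to tolerance $\delta$.

**LEMMA 6** *For a scalar problem $a\in K$ and $|\zeta|<1/\rho$, the function $(1-\zeta)H(\zeta)$ has no zeros, and $|\varphi_\rho(\rho\zeta)H(\zeta)|\ge\delta$.*

*Proof* If $\delta=0$, then $(1-\zeta)H=\Psi(\omega)/(1-\rho\omega)$, and the claim is clear. For $\delta>0$ it suffices to prove the inequality. Replace $\Psi(w)$ by $\Psi(sw)$, with $0<s<1$. On $|\omega|=1$ the function $f$ is negative, so the numerator of (5.2) has real part at most $-\delta$. It therefore has as many zeros as poles in $|\omega|<1$. Its only pole is at $\rho$, and so its only zero is at $\delta$. Thus $\varphi_\rho(\omega)H$ is holomorphic and has no zeros. Its modulus is at least $\delta$ on the circle, and hence inside. Now let $s\to1$. □

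Consider any instance, normalized by a congruence so that $M=I$. Put $q_t=z_t-(1-\delta^2)r_t$, so that $\|q_t\|\le\delta\|z_t\|$ by (2.6). In terms of the formal series $Z=\sum z_t\zeta^{t-1}$ and $Q=\sum q_t\zeta^{t-1}$, the recurrence (5.3) reads

$$Z=\frac{H^{-1}}{1-\zeta}\,\beta b+H^{-1}Q .\tag{5.4}$$

For a unit vector $v$, the number $v^*Hv$ is the value of $H$ for the scalar problem $v^*Fv\in K$, and $\|Hv\|\ge|v^*Hv|$. By Lemma 6, both matrix functions in (5.4) are holomorphic for $|\zeta|<1/\rho$.

Fix $\xi\in(\rho,1)$. On $|\zeta|=1/\xi$, the first of these functions is bounded independently of the instance, since $K$ is compact. The second satisfies

$$\delta\|H^{-1}\|\le\eta:=\max_{|\zeta|=1/\xi}|\varphi_\rho(\rho\zeta)|<1.$$

Let $N_k^2=\sum_{t\le k}\xi^{2-2t}\|z_t\|^2$. The first $k$ coefficients of $Z$ depend only on the first $k$ coefficients of $Q$. Parseval's identity therefore gives $N_k\le C\|x\|+\eta N_k$, with $C$ independent of $k$ and of the instance.

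Hence $\|z_t\|=O(\xi^t)\|x\|$, and we may set $\zeta=1$ in (5.4). At that point $H^{-1}=0$ and $H^{-1}/(1-\zeta)=(\beta A)^{-1}$, so $\sum_tz_t=x$. We have proved:

**THEOREM 3** *Under the assumptions of Theorem 2, suppose that all $m$ matrices $A_j$ are Hermitian. There is a stationary method (5.3), with at most $3m-1$ auxiliary vectors $u_i$, such that for every $\xi>\rho$,*

$$\|x-x_k\|_M\le C_\xi\,\xi^k\|x\|_M$$

*for all $k$, all instances and all inner solvers satisfying (2.5). No span method has a smaller worst-case convergence factor.* □

## 6. ON THE LEAST TOTAL AMOUNT OF INNER WORK

Golub and Overton charge a solve with tolerance $\delta$ an amount proportional to $\log(1/\delta)$. We adopt this cost, with constant one, for solves with $M$ made one at a time. The tolerances may now be chosen adaptively. Note that

$$-\log(\rho_0\oplus e^{-u})=\frac{u}{\Gamma(\rho_0)}+O(u^2)\qquad(u\to0).\tag{6.1}$$

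Suppose that a span method makes at most $k$ solves and spends at most $W$. A solve with tolerance $\delta_t$ can be carried out by $\lceil u^{-1}\log(1/\delta_t)\rceil$ steps of iterative refinement with tolerance $e^{-u}$. When this is done, the whole computation is a span method with at most $W/u+k$ steps of constant tolerance. By Theorems 1 and 2, its worst-case error is at least $(\rho_0\oplus e^{-u})^{W/u+k}$. Letting $u\to0$ gives the lower bound $\exp(-W/\Gamma(\rho_0))$. Conversely, Theorems 1 and 2 and (6.1) show that fixed methods with a constant tolerance near one approach this rate.

That cost model treats the inner iteration as a black box. Suppose instead that it has a Hermitian preconditioner $L$ of its own, with

$$L\preceq M\preceq\kappa L,\tag{6.2}$$

and that we count solves with $L$. The tuples $(F,L)$ with $F\in\mathcal K$ and (6.2) form a convex class, in which $L$ takes the role of $M$. Its discs are the pairs $(g,\zeta)$ with $\bar\zeta g\in\mathcal K_1$ and $1\le\bar\zeta M(g)\le\kappa$ on the circle.

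The function $\bar\zeta M(g)$ is real and has no frequencies below $-1$. It therefore equals $c|1-\bar\alpha\zeta|^2$ with $|\alpha|<1$. The two bounds can be met, for some $c$, exactly when $\Gamma(|\alpha|)\le\sqrt\kappa$. By the two parts of Lemma 3, the number $\rho_0$ for the new class is $\rho_0\oplus\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Collecting these results gives:

**THEOREM 4** *Let $\mathcal K$ satisfy the assumptions of Section 2.*

*(a) Suppose that a solve with $M$ to tolerance $\delta$ costs $\log(1/\delta)$. Among span methods with adaptive tolerances and any finite bound on the number of solves, the least cost which guarantees relative error $\tau$ is $(\Gamma(\rho_0)+o(1))\log(1/\tau)$ as $\tau\to0$.*

*(b) Suppose that the only solves are with a matrix $L$ known to satisfy (6.2), to tolerance $\delta$, and that products with $L$ and the $A_j$ are available. The optimal factor $\rho$ per solve, among span methods, is given by*

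$$\Gamma(\rho)=\Gamma(\rho_0)\,\sqrt\kappa\;\Gamma(\delta).\qquad\square$$

For the classical methods, Golub and Overton found that the best tolerance lies strictly between zero and one. With an optimal outer method, the least cost in their model is approached as the tolerance tends to one. This model ignores the fixed cost of an outer step.

## 7. EXAMPLES AND APPLICATIONS

**One matrix and its field of values.** Let $F=(A,M)$, and suppose that the field of values of $M^{-1/2}AM^{-1/2}$ lies in a compact convex set $\Omega$ which omits zero and is not a point. Let $G$ be the Green function of the exterior of $\Omega$, extended by zero. For any disc $g$, the function $G(A(g)/\zeta)+\log|\zeta|$ is subharmonic for $0<|\zeta|<1$, bounded above, and zero on the circle. Hence $|\zeta_g|\le e^{-G(0)}$. The exterior Riemann map gives equality, so we recover the classical value $\rho_0=e^{-G(0)}$. In particular,

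$$\Gamma(\rho_0)=\sqrt{u/\ell}\ \text{ for }\Omega=[\ell,u],\qquad \Gamma(\rho_0)=\sigma+\sqrt{1+\sigma^2}\ \text{ for }\Omega=[1-i\sigma,1+i\sigma].\tag{7.1}$$

These are the symmetric and skew-symmetric cases of Golub and Overton.

**Separate Hermitian and skew-Hermitian parts.** Keep the same $\Omega$, but allow products with the two parts of $A$ separately. The class is now Hermitian, so in (4.1) the function $\bar\zeta g$ is a real trigonometric polynomial of degree at most one. It traces an ellipse, possibly degenerate. Thus $\rho_0$ is the supremum of the Chebyshev factors of the ellipses *contained in* $\Omega$. The method of Manteuffel (1977), by contrast, has the factor of an ellipse *containing* $\Omega$.

**A convection-diffusion splitting.** In the experiments of Golub and Overton, $A=M-N$ with $N$ skew-symmetric, and the systems with $M$ are preconditioned by a discrete Laplacian $L$. The work is the number of Poisson solves. Assume that

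$$L\preceq M\preceq\kappa L,\qquad -\sigma M\preceq iN\preceq\sigma M,\qquad \kappa>1,\quad\sigma>0.$$

By (7.1) and Theorem 4(b), the optimal factor per exact Poisson solve is

$$\rho=\frac{s-1}{s+1},\qquad s=\sqrt\kappa\left(\sigma+\sqrt{1+\sigma^2}\right).\tag{7.2}$$

The decomposition (5.1) can be written down here. Let $\sigma=\sinh u$, $\sqrt\kappa=e^v$ and $c=1/(\kappa-e^{-2u})$, so that $s=e^{u+v}$. Take

$$B_1=ce^{-2u}(M-L),\qquad B_2=c(\kappa L-M),\qquad B_{3,4}=ce^{-u}(\sigma M\pm iN),$$

$$\mu_1=s,\qquad \mu_2=\frac1s,\qquad \mu_{3,4}=\frac{\cosh v\pm i\sinh(u+v)}{\cosh u}.$$

The four matrices are semidefinite, and direct calculation gives

$$\sum_iB_i=L,\qquad \sum_i\mu_iB_i=\frac{2ce^{-u}\sinh(u+v)}{\cosh u}\,A .$$

All four $\mu_i$ lie on the circle with diameter $[1/s,s]$, so they have the form $(1+\rho\varepsilon_i)/(1-\rho\varepsilon_i)$ with $|\varepsilon_i|=1$. Formulas (5.2) and (5.3), with $L$ as the inner matrix, now give an explicit optimal method.

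It is instructive to compare methods which multiply only by $A$ and $L$, such as GMRES preconditioned by $L$. For them the first example applies, with

$$\Omega=\{z:\ 1\le\operatorname{Re}z\le\kappa,\ \ |\operatorname{Im}z|\le\sigma\operatorname{Re}z\}.$$

This set contains a triangle with vertex $1$, half-angle $\theta=\arctan\sigma$ and height $\kappa-1$. For fixed $\sigma$, the standard estimate for a Green function near a corner gives $G(0)=O(\kappa^{-\pi/(2\pi-2\theta)})$. In the worst case, such methods therefore need at least a constant times $\kappa^{\pi/(2\pi-2\theta)}$ solves per digit. For $\sigma=2.1$, the value in the experiments cited, the exponent is about $0.78$. The exponent in (7.2) is $1/2$.

## 8. CONCLUSIONS

For the convex classes of Section 2, the least worst-case error of an inexact span method is the value of one convex program, and methods with preassigned coefficients approach it. With a single inner matrix and a constant tolerance, the optimal factor is determined by scalar problems. For Hermitian classes it is attained by a stationary short recurrence. In the worst case, then, no span method of conjugate gradient type tolerates inexactness better than a suitably designed method without inner products, although it may be faster on an individual problem. We have not treated classes whose field of values contains the origin, or the effect of rounding errors on the new recurrences.

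## REFERENCES

Beckermann, B. (2005). Image numérique, GMRES et polynômes de Faber. *C. R. Math. Acad. Sci. Paris* 340.

Burns, D., Levenberg, N. and Ma'u, S. (2005). Pluripotential theory for convex bodies in $\mathbb R^N$. *Math. Z.* 250.

Das Gupta, S., Van Parys, B. P. G. and Ryu, E. K. (2024). Branch-and-bound performance estimation programming: a unified methodology for constructing optimal optimization methods. *Math. Program.* 204.

Drori, Y. and Taylor, A. B. (2020). Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.* 184.

Eiermann, M. (1993). Fields of values and iterative methods. *Linear Algebra Appl.* 180.

Eyre, D. J. and Milton, G. W. (1999). A fast numerical scheme for computing the response of composites using grid refinement. *Eur. Phys. J. Appl. Phys.* 6.

Giladi, E., Golub, G. H. and Keller, J. B. (1998). Inner and outer iterations for the Chebyshev algorithm. *SIAM J. Numer. Anal.* 35.

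Golub, G. H. and Overton, M. L. (1987). The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems. Manuscript NA-87-01, Stanford University; also *Numer. Math.* 53 (1988).

Golub, G. H. and Varga, R. S. (1961). Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer. Math.* 3.

Golub, G. H. and Ye, Q. (1999). Inexact preconditioned conjugate gradient method with inner-outer iteration. *SIAM J. Sci. Comput.* 21.

Güttel, S. and Nyman, L. (2026). Flexible GMRES converges in two phases. arXiv:2604.27971.

Lárusson, F. and Sigurdsson, R. (2005). The Siciak–Zahariuta extremal function as the envelope of disc functionals. *Ann. Polon. Math.* 86.

Manteuffel, T. A. (1977). The Tchebychev iteration for nonsymmetric linear systems. *Numer. Math.* 28.

Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. *J. Complexity* 8.

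Notay, Y. (2000). Flexible conjugate gradients. *SIAM J. Sci. Comput.* 22.

Scherer, C. and Ebenbauer, C. (2021). Convex synthesis of accelerated gradient algorithms. *SIAM J. Control Optim.* 59.

Vasin, A. and Gasnikov, A. (2026). Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.

Wu, W., Chen, J., Jovanović, M. R. and Georgiou, T. T. (2024). Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882.
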